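\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\supp}{supp}

\title{A critical spectral cutoff for Algebraic Multigrid with\\ Restricted Additive Schwarz Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The least-squares algebraic-multigrid domain-decomposition (LS-AMG-DD) solver for positive definite Gram matrices $A=G^\top G$ was introduced with restricted additive Schwarz (RAS) as its smoother. RAS need not contract in the $A$-norm, as the solver's convergence theory requires. In experiments, the same RAS smoother gives a fast method at one spectral cutoff and a divergent method at another. This paper determines the cutoffs at which the coarse space is guaranteed to repair the smoother.

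Suppose that each row of $G$ touches at most $\mu\ge2$ overlapping subdomains, and that local and coarse solves are exact. Over this class the critical cutoff is exactly $\tau_*=1+4/(\mu-1)$. Below it, RAS is coercive on the $A$-orthogonal complement of the coarse space, with a worst-case constant that we compute, and an explicitly damped two-level cycle converges uniformly. For every cutoff above it, there is a matrix whose one-sided two-level preconditioner is singular for all dampings. The undamped cycle converges below $1+1/(\mu-1)$ and, for $\mu\ge3$, can diverge above $1+1/(\mu-2)$.

With three levels, and any fixed damping and cycle index, no cutoff greater than one is safe. Removing the local coarse component of the RAS update leaves the two-level method unchanged. It restores level-independent convergence below $\tau_*$, provided that the bound $\mu$ holds on all levels and the cycle index is large enough.
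\end{abstract}

\noindent\textbf{Key words.} Algebraic multigrid, restricted additive Schwarz, spectral coarse spaces, Gram matrices, field of values, convergence theory

\noindent\textbf{MSC codes.} 65F08, 65F10, 65N55

\section{Introduction}

Restricted additive Schwarz (RAS) \cite{CS} is a widely used parallel preconditioner, but it is nonsymmetric even when the matrix is symmetric positive definite (SPD). It converges for $\mathsf M$-matrices in weighted maximum norms \cite{FS}. In the energy norm, it falls outside two standard theories. Condition number estimates for spectral domain decomposition (DD) need a symmetric one-level method \cite{GenEO,AJS}, and the sharp two-level theory of algebraic multigrid (AMG) needs a contractive smoother \cite{FVZ}. Energy-norm bounds for two-level RAS are available when the coarse space is designed for that purpose \cite{NP,SMS}.

The LS-AMG-DD solver of Southworth, Al Daas, Wimmer, and Threlfall \cite{SAWT} pairs RAS with an aggregate-wise spectral coarse space for matrices $A=G^\top G$, a class that includes many conforming finite-element discretizations \cite{KSW}. Local eigenvectors are kept when their eigenvalue exceeds a cutoff $\tau\ge1$. Krzysik, Southworth, and Al Daas \cite{KSA} bounded the two-level convergence factor in terms of $\tau$ for every contractive smoother. They also showed that RAS need not be contractive, and remarked that it is unclear how to damp it.

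Their experiments contain a further phenomenon. At $\tau=2$, every reported two-level constant for RAS lies between $1.0$ and $1.2$. At $\tau=10$, several of the same problems diverge. The smoother does not depend on $\tau$, so on those problems a noncontractive smoother is part of a very fast solver. This suggests the question studied here: \emph{for which cutoffs does the coarse space repair the smoother?}

Our main result is that the worst case has an exact threshold. If each row of $G$ touches at most $\mu\ge2$ overlapping subdomains, the threshold is
\begin{equation}\label{eq:crit}
 \tau_*=1+\frac{4}{\mu-1}.
\end{equation}
For $\tau<\tau_*$, a damping factor computed from $\tau$ and $\mu$ gives a two-level convergence bound that depends on nothing else. For $\tau>\tau_*$, RAS followed by an exact coarse correction can have a nonzero fixed error for every damping factor. The exact coarse solve is essential. Three-level cycles can diverge at cutoffs arbitrarily close to one, and we give a local modification of RAS that removes this instability.

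Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:theory} develops the two-level theory. Section~\ref{sec:sharp} proves sharpness and treats a Poisson model problem. Multilevel cycles are the subject of Section~\ref{sec:ml}. Section~\ref{sec:compare} compares the results with earlier estimates, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Background on LS-AMG-DD}

We use the construction of \cite[Sec.~2]{KSA}. Let $G\in\mathbb R^{m\times n}$ have full column rank and nonzero rows $\bm g_j^\top$, and let $A=G^\top G$. For a set $X$ of degrees of freedom (DOFs), $R_X$ is the Boolean restriction to $X$, and $\mathfrak R_X:=\{j:\supp(\bm g_j)\cap X\ne\emptyset\}$ is the set of rows touching $X$. Norms and inner products without a subscript are Euclidean.

The aggregates $\{\omega_i\}$ are an arbitrary partition of the DOFs. They induce overlaps and interfaces
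\[
 \Omega_i:=\bigcup_{j\in\mathfrak R_{\omega_i}}\supp(\bm g_j),
 \qquad \Gamma_i:=\Omega_i\setminus\omega_i .
\]
Let $m_j$ be the number of aggregates touched by row $j$. The row-touching constant $\nu_\Omega$ is the largest number of overlaps touched by one row. Throughout, $\mu$ is an integer with $\mu\ge\max\{\nu_\Omega,2\}$.

Set $W_i:=\operatorname{diag}(m_j^{-1})_{j\in\mathfrak R_{\omega_i}}$ and $[H_{\omega_i}\ H_{\Gamma_i}]:=W_i^{1/2}G(\mathfrak R_{\omega_i},\Omega_i)$. Let $\Pi_{\Gamma_i}$ be the orthogonal projector onto $\range(H_{\Gamma_i})$. The local eigenproblem is
\begin{equation}\label{eq:gep}
 A_i\bm\varphi=\lambda\widetilde S_i\bm\varphi,\qquad
 A_i:=R_{\omega_i}AR_{\omega_i}^\top,\qquad
 \widetilde S_i:=H_{\omega_i}^\top(I-\Pi_{\Gamma_i})H_{\omega_i}.
\end{equation}
The quadratic form of $\widetilde S_i$ is the weighted energy of the rows touching $\omega_i$, minimized over the values on $\Gamma_i$. Hence $\widetilde S_i\preceq A_i$, and the eigenvalues lie in $[1,\infty]$, with $\lambda=\infty$ on $\ker\widetilde S_i$. We choose the eigenvectors $A_i$-orthonormal.

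Given a cutoff $\tau\ge1$, eigenvectors with $\lambda\le\tau$ are discarded. The others, extended by zero, are the columns of the interpolation $P$. We write $\Pi_A$ for the $A$-orthogonal projector onto $\range(P)$, and
\[
 \mathcal E:=\range(I-\Pi_A),\qquad \delta:=1-1/\tau .
\]

\subsection{The two-level RAS cycle}

Let $A_{\Omega_i}:=R_{\Omega_i}AR_{\Omega_i}^\top$, and let $D_{\Omega_i}$ be the diagonal matrix equal to one on $\omega_i$ and zero on $\Gamma_i$. The RAS preconditioner, its damped error propagator, and the $A$-adjoint of the latter are
\[
 M^{-1}:=\sum_iR_{\Omega_i}^\top D_{\Omega_i}A_{\Omega_i}^{-1}R_{\Omega_i},\qquad
 T_\zeta:=I-\zeta M^{-1}A,\qquad T_\zeta^*=I-\zeta M^{-\top}A .
\]
Despite the notation, $M^{-1}$ is not assumed to be invertible. The one-sided preconditioner $B_\zeta^{-1}$ and the V(1,1) error propagator $E_\zeta$ are defined by
\[
 I-B_\zeta^{-1}A:=(I-\Pi_A)T_\zeta,\qquad E_\zeta:=T_\zeta^*(I-\Pi_A)T_\zeta .
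\]
The RAS cycle of \cite{KSA} is $E_1$. The operator $E_\zeta$ is $A$-self-adjoint and positive semidefinite, so its spectral radius equals
\begin{equation}\label{eq:norm}
 \|E_\zeta\|_A=\|(I-\Pi_A)T_\zeta\|_A^2
 =\max_{\bm e\in\mathcal E\setminus\{0\}}\frac{\|T_\zeta^*\bm e\|_A^2}{\|\bm e\|_A^2}.
\end{equation}
We exclude the trivial case $\mathcal E=\{0\}$, in which $E_\zeta=0$.

\section{General two-level theory}\label{sec:theory}

The argument takes place in $\mathbb R^m$, whose coordinates are the rows of $G$. We first express transposed RAS through orthogonal projections in that space. We then use the cutoff to choose good local vectors to project, and finally estimate the sum of their projections.

\subsection{RAS in the space of rows}

We call $\bm\sigma\in\mathbb R^m$ a \emph{flux} for $\bm f\in\mathbb R^n$ if $G^\top\bm\sigma=\bm f$. Let
\[
 Q_i:=I-GR_{\Omega_i}^\top A_{\Omega_i}^{-1}R_{\Omega_i}G^\top .
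\]
This is the orthogonal projector onto $\{\bm y:R_{\Omega_i}G^\top\bm y=0\}$.

\begin{lemma}[Flux identities]\label{lem:id}
Let $\bm f=A\bm e$, and let $\bm\sigma_i$ be any flux for $\bm f_i:=R_{\omega_i}^\top R_{\omega_i}\bm f$. Set $\bm\sigma:=\sum_i\bm\sigma_i$ and $\bm\xi:=\sum_iQ_i\bm\sigma_i$. Then $GM^{-\top}\bm f=\bm\sigma-\bm\xi$, $\|\bm e\|_A\le\|\bm\sigma\|$, and
\begin{align}
 (M^{-1}A\bm e,\bm e)_A&=\|\bm\sigma\|^2-(\bm\sigma,\bm\xi),\label{eq:fov-id}\\
 \|\bm e\|_A^2-\|T_\zeta^*\bm e\|_A^2&=\|\bm\sigma\|^2-\|(1-\zeta)\bm\sigma+\zeta\bm\xi\|^2.\label{eq:energy-id}
\end{align}
\end{lemma}

\begin{proof}
Since $D_{\Omega_i}R_{\Omega_i}\bm f=R_{\Omega_i}G^\top\bm\sigma_i$, we have $GM^{-\top}\bm f=\sum_i(I-Q_i)\bm\sigma_i=\bm\sigma-\bm\xi$. Next, $\bm f^\top\bm v=(\bm\sigma,G\bm v)$ for every $\bm v$. Taking $\bm v=\bm e$ gives $\|\bm e\|_A\le\|\bm\sigma\|$, and taking $\bm v=M^{-\top}\bm f$ gives \eqref{eq:fov-id}. Finally, both sides of \eqref{eq:energy-id} equal $2\zeta(\bm\sigma,\bm\sigma-\bm\xi)-\zeta^2\|\bm\sigma-\bm\xi\|^2$.
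\end{proof}

\subsection{Local fluxes controlled by the cutoff}

The next lemma is a dual form of the local estimate behind the weak approximation property of \cite{KSA}. It is also an algebraic counterpart of patchwise flux equilibration \cite{BS}.

\begin{lemma}[Local fluxes]\label{lem:flux}
Let $P^\top\bm f=0$ and $\bm d_i:=R_{\omega_i}^\top A_i^{-1}R_{\omega_i}\bm f$. Then $\bm f_i$ has a flux $\bm\sigma_i$, supported in $\mathfrak R_{\omega_i}$, whose entries satisfy
\[
 \sum_jm_j\sigma_{ij}^2\le\tau\|\bm d_i\|_A^2 .
\]
\end{lemma}

\begin{proof}
The vector $A_i^{-1}R_{\omega_i}\bm f$ is $A_i$-orthogonal to the retained eigenvectors. It is therefore a combination $\sum_k\alpha_k\bm\varphi_k$ of discarded ones. Put $\bm w:=\sum_k\lambda_k\alpha_k\bm\varphi_k$ and $\bm h:=(I-\Pi_{\Gamma_i})H_{\omega_i}\bm w$. By \eqref{eq:gep},
\[
 H_{\omega_i}^\top\bm h=\widetilde S_i\bm w=R_{\omega_i}\bm f,\qquad
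 H_{\Gamma_i}^\top\bm h=0,\qquad
 \|\bm h\|^2=\sum_k\lambda_k\alpha_k^2\le\tau\|\bm d_i\|_A^2 .
\]
Let $\bm\sigma_i$ be $W_i^{1/2}\bm h$ extended by zero. The rows in $\mathfrak R_{\omega_i}$ are supported in $\Omega_i$, so $G^\top\bm\sigma_i=\bm f_i$. Moreover, $\sum_jm_j\sigma_{ij}^2=\|\bm h\|^2$.
\end{proof}

For the next two lemmas, fix $\bm f\neq0$ with $P^\top\bm f=0$, scaled so that $\sum_i\|\bm d_i\|_A^2=1$. Use the fluxes of Lemma~\ref{lem:flux}, and write
\begin{equation}\label{eq:st}
 s:=\|\bm\sigma\|^2,\qquad t:=\sum_i\|\bm\sigma_i\|^2,\qquad \bm\eta_i:=\bm\sigma_i-G\bm d_i .
\end{equation}

\begin{lemma}[Assembly]\label{lem:assembly}
We have $\sum_i\|\bm\eta_i\|^2=t-1$, $\ 1/\mu\le s\le\tau$, and $2t\le\tau+s$. Moreover,
\[
 \|\bm\xi\|^2\le\mu(t-1),\qquad
 2(\bm\sigma,\bm\xi)\le s-1+\sqrt{(\mu s-1)(t-1)} .
\]
\end{lemma}

\begin{proof}
At most $m_j$ of the fluxes are nonzero in row $j$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:flux} thus give $s\le\sum_jm_j\sum_i\sigma_{ij}^2\le\tau$. In addition,
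\[
 2\sum_i\sigma_{ij}^2\le m_j\sum_i\sigma_{ij}^2+\Big(\sum_i\sigma_{ij}\Big)^2 .
\]
This is an equality if $m_j=1$, and it is immediate if $m_j\ge2$. Summing over $j$ gives $2t\le\tau+s$.

The aggregates are disjoint, so $(\bm\sigma_k,G\bm d_i)=\bm f_k^\top\bm d_i$ vanishes for $k\ne i$ and equals $\|\bm d_i\|_A^2$ for $k=i$. Hence
\begin{equation}\label{eq:orth}
 (\bm\sigma,G\bm d_i)=\|\bm d_i\|_A^2,\qquad(\bm\eta_i,G\bm d_i)=0,\qquad\sum_i\|\bm\eta_i\|^2=t-1 .
\end{equation}
Since $\omega_i\subseteq\Omega_i$, we have $Q_iG\bm d_i=0$, and so $Q_i\bm\sigma_i=Q_i\bm\eta_i$. This vector is supported in $\mathfrak R_{\Omega_i}$, and each row lies in at most $\mu$ of those sets. Therefore $\|\bm\xi\|^2\le\mu\sum_i\|Q_i\bm\eta_i\|^2\le\mu(t-1)$.

Let $\bm\sigma^{(i)}$ equal $\bm\sigma$ on $\mathfrak R_{\Omega_i}$ and zero elsewhere, and put $\bm p_i:=\bm\sigma^{(i)}-G\bm d_i$. Then $(\bm\sigma,Q_i\bm\sigma_i)=(\bm p_i,Q_i\bm\eta_i)$. By \eqref{eq:orth},
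\[
 \sum_i(\bm p_i,\bm\eta_i)=\sum_i(\bm\sigma,\bm\eta_i)=s-1,\qquad
 \sum_i\|\bm p_i\|^2=\sum_i\|\bm\sigma^{(i)}\|^2-1\le\mu s-1 .
\]
In particular, $s\ge1/\mu$. Because $2Q_i-I$ is an isometry,
\[
 2(\bm p_i,Q_i\bm\eta_i)\le(\bm p_i,\bm\eta_i)+\|\bm p_i\|\,\|\bm\eta_i\|,
\]
which is a projector form of Buzano's inequality \cite{Buz}. Summing over $i$ and applying the Cauchy--Schwarz inequality gives the last claim.
\end{proof}

\subsection{Two-level convergence below the critical cutoff}

Define
\begin{equation}\label{eq:c}
 \theta:=\tfrac12\Big(\delta+\sqrt{\delta(\delta+\mu-1)}\Big),\qquad c:=1-\theta .
\end{equation}
Squaring shows that $c>0$ exactly when $\delta<4/(\mu+3)$, that is, when $\tau<\tau_*$.

\begin{lemma}\label{lem:scalar}
If $\tau\le\tau_*$, then $(\bm\sigma,\bm\xi)\le\theta s$ and $\|\bm\xi\|^2\le7s$. If $\tau\le2$, then $t-1\le\delta s$.
\end{lemma}

\begin{proof}
Put $x:=1/s\in[1/\tau,\mu]$ and $\ell(x):=\frac12(1+(\tau-2)x)$. Lemma~\ref{lem:assembly} gives
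\[
 0\le\frac{t-1}{s}\le\ell(x),\qquad
 \frac{\|\bm\xi\|^2}{s}\le\mu\ell(x),\qquad
 \frac{2(\bm\sigma,\bm\xi)}{s}\le\psi(x):=1-x+\sqrt{(\mu-x)\ell(x)} .
\]
Note that $\ell(1/\tau)=\delta$ and $\psi(1/\tau)=2\theta$.

Suppose first that $\tau\le2$. Then $1-x$, $\mu-x$, and $\ell(x)$ are all nonincreasing, so $\ell(x)\le\delta$ and $\psi(x)\le2\theta$. If also $\tau\le\tau_*$, then $\mu\delta\le4\mu/(\mu+3)<7$.

Now suppose that $2<\tau\le\tau_*$. This forces $\mu\in\{2,3,4\}$ and $\tau\le5$. We have $\mu\ell(x)\le\frac\mu2(1+(\tau_*-2)\mu)$, and the right-hand side equals $7$, $6$, and $14/3$, respectively. With $r:=\sqrt{1+(\mu-1)/\delta}$, the arithmetic--geometric mean inequality gives
\[
 \psi(x)\le1-x+\frac{\mu-x}{2r}+\frac{r\,\ell(x)}2,
\]
with equality at $x=1/\tau$. The right-hand side is affine in $x$, with slope $\frac14\big(r(\tau-2)-4-2/r\big)$. From $\mu-1\le4/(\tau-1)$ we obtain $r\le(\tau+1)/(\tau-1)\le3$. Thus
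\[
 r(\tau-2)\le\tau-\frac{2}{\tau-1}\le\frac92<4+\frac2r .
\]
The slope is negative, and again $\psi(x)\le2\theta$.
\end{proof}

\begin{theorem}[Subcritical convergence]\label{thm:main}
Let $1\le\tau<\tau_*$, and let $c>0$ be as in \eqref{eq:c}.
\begin{enumerate}
\item[(i)] $(M^{-1}A\bm e,\bm e)_A\ge c\,\|\bm e\|_A^2$ for every $\bm e\in\mathcal E$.
\item[(ii)] For $0<\zeta<c/4$, we have $\|E_\zeta\|_A\le1-2c\zeta+8\zeta^2<1$. In particular,
\[
 \|E_\zeta\|_A\le1-c^2/8\qquad\text{for }\zeta=c/8 .
\]
\item[(iii)] If $\tau<1+1/(\mu-1)$, the undamped cycle satisfies $\|E_1\|_A\le\mu(1-1/\tau)<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\bm e\in\mathcal E\setminus\{0\}$. Then $\bm f=A\bm e$ satisfies $P^\top\bm f=0$, and we may scale it as above. By \eqref{eq:fov-id} and Lemma~\ref{lem:scalar},
$(M^{-1}A\bm e,\bm e)_A\ge cs\ge c\|\bm e\|_A^2$. This is (i).

Suppose that $\|(1-\zeta)\bm\sigma+\zeta\bm\xi\|^2\le\rho s$ for a constant $\rho\le1$ independent of $\bm e$. Then \eqref{eq:energy-id} and $s\ge\|\bm e\|_A^2$ give $\|T_\zeta^*\bm e\|_A^2\le\rho\|\bm e\|_A^2$, so $\|E_\zeta\|_A\le\rho$ by \eqref{eq:norm}. For (ii), Lemma~\ref{lem:scalar} allows
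\[
 \rho=(1-\zeta)^2+2\zeta(1-\zeta)\theta+7\zeta^2=1-2c\zeta+(6+2c)\zeta^2,
\]
and $c\le1$. For (iii), the hypothesis says that $\mu\delta<1$, and it implies $\tau<2$. Hence $\|\bm\xi\|^2\le\mu(t-1)\le\mu\delta s$, and we may take $\rho=\mu\delta$.
\end{proof}

No damping is needed if a Krylov method is used.

\begin{corollary}[GMRES]\label{cor:gmres}
Let $\tau<\tau_*$, and apply one coarse correction to the initial guess. Then $k$ steps of GMRES in the $A$-inner product, left preconditioned by $B_1^{-1}$, reduce the $A$-norm of the preconditioned residual by at least the factor $(1-c^2/8)^{k/2}$.
\end{corollary}

\begin{proof}
The initial error lies in $\mathcal E$. On $\mathcal E$ we have $B_\zeta^{-1}A=\zeta(I-\Pi_A)M^{-1}A=\zeta B_1^{-1}A$, and this operator maps $\mathcal E$ into itself. Compare GMRES with the residual polynomial $(1-cz/8)^k$, using \eqref{eq:norm} and Theorem~\ref{thm:main}(ii).
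\end{proof}

\section{Sharpness and concrete two-level examples}\label{sec:sharp}

We describe a matrix $G$ by listing its rows as linear forms in the DOFs. The bold version of a row's name denotes the corresponding unit vector in $\mathbb R^m$.

\subsection{The critical cutoff is exact}

\begin{theorem}[Sharpness]\label{thm:sharp}
Fix an integer $\mu\ge2$ and a cutoff $\tau>1$. Among square matrices $G$ of order $3\mu$, with $\mu$ aggregates and $\nu_\Omega=\mu$, the following hold.
\begin{enumerate}
\item[(i)] The restriction of $(I-\Pi_A)M^{-1}A$ to $\mathcal E$ can have a real eigenvalue arbitrarily close to $c$. In particular, the constant in Theorem~\ref{thm:main}(i) is optimal.
\item[(ii)] If $\tau>\tau_*$, there are such a matrix and a vector $\bm e\ne0$ with $(I-\Pi_A)T_\zeta\bm e=\bm e$ for every $\zeta\in\mathbb R$. Consequently, $B_\zeta^{-1}$ is singular and $\|E_\zeta\|_A\ge1$ for every $\zeta$.
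\end{enumerate}
\end{theorem}

\begin{proof}
Let $\beta:=\sqrt{\tau-1}$, and let $g,\epsilon>0$ be parameters. For $k=1,\dots,\mu$, take the aggregate $\omega_k=\{u_k,v_k,w_k\}$ and the rows
\[
 a_k=u_k,\qquad b_k=\beta u_k+\sum_{j\ne k}v_j,\qquad z_k=\epsilon^{-1}(v_k-gu_k-w_k).
\]
If all rows vanish, then successively $u=0$, $v=0$, and $w=0$, so $G$ is nonsingular. Each row $b_k$ touches every aggregate. Thus $\Omega_i$ contains all DOFs except the $w_k$ with $k\neq i$, and $\nu_\Omega=\mu$.

\emph{The coarse space.} Given values on $\omega_i$, we can annihilate $b_i$ using one $v_j$ with $j\ne i$. We can then annihilate each other $b_k$ using $u_k$. The quadratic forms of $\widetilde S_i$ and $A_i$ are therefore
\[
 u_i^2+z_i^2\qquad\text{and}\qquad\tau u_i^2+z_i^2+(\mu-1)v_i^2 .
\]
In the coordinates $(u_i,z_i,v_i)$, the eigenvalues are seen to be $\tau$, $1$, and $\infty$. Hence $\range(P)$ is the space on which all $a_k$ and $z_k$ vanish. It follows that $G\mathcal E$ is spanned by the vectors $\bm a_k$ and $\bm z_k$.

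\emph{The projections.} The vector $\bm z_i$ is a multiple of the column of $G$ belonging to $w_i$, so $Q_i\bm z_i=0$. The range of $Q_i$ consists of the $\bm y$ satisfying $y_{z_i}=0$ and, for all $k$,
\[
 \sum_{j\ne k}y_{b_j}+\epsilon^{-1}y_{z_k}=0,\qquad
 y_{a_k}+\beta y_{b_k}-g\epsilon^{-1}y_{z_k}=0 .
\]
This space and the vector $\bm a_i$ are invariant under permutations of the indices other than $i$, and hence so is $Q_i\bm a_i$. For an invariant solution, the first equation with $k=i$ gives $y_{b_j}=0$ for $j\ne i$. The remaining equations then show that the solution is a multiple of
\[
 \bm y_i:=\beta\bm a_i-\bm b_i+\sum_{k\ne i}(g\bm a_k+\epsilon\bm z_k).
\]
Therefore $Q_i\bm a_i=\beta\bm y_i/\|\bm y_i\|^2$. With $\bm a:=\sum_k\bm a_k$, we obtain
\begin{equation}\label{eq:vartheta}
 (\bm a,Q_i\bm a_i)=\vartheta:=\frac{\beta\big(\beta+(\mu-1)g\big)}{\tau+(\mu-1)(g^2+\epsilon^2)} .
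\end{equation}

\emph{An eigenvector.} Let $\bm e:=G^{-1}\bm a\in\mathcal E$. Let $\bm e':=G^{-1}\bm y$, where $\bm y$ is $\bm a_i$ or $\bm z_i$. The vector $A\bm e'=G^\top\bm y$ is supported in $\omega_i$, so Lemma~\ref{lem:id} gives
\[
 (M^{-1}A\bm e,\bm e')_A=(\bm a,GM^{-\top}A\bm e')=(\bm a,(I-Q_i)\bm y)=(1-\vartheta)(\bm e,\bm e')_A .
\]
These vectors $\bm e'$ span $\mathcal E$, and thus $(I-\Pi_A)M^{-1}A\bm e=(1-\vartheta)\bm e$.

For (i), take $g=\beta/(2\theta)$ and let $\epsilon\to0$. Using $\beta^2=\tau\delta$ and $(\mu-1)\delta=4\theta(\theta-\delta)$, we find
\[
 \vartheta\to\frac{2\theta-\delta}{2-\delta/\theta}=\theta .
\]
For (ii), take $g=\beta/2$ and $\epsilon^2=\beta^2/4-1/(\mu-1)$, which is positive exactly when $\tau>\tau_*$. Then \eqref{eq:vartheta} gives $\vartheta=1$, so $(I-\Pi_A)T_\zeta\bm e=\bm e$. It follows that $B_\zeta^{-1}A\bm e=0$, and $\|E_\zeta\|_A\ge1$ by \eqref{eq:norm}.
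\end{proof}

\subsection{The undamped cycle}

The undamped cycle can fail earlier. The following lemma shows that the range of cutoffs in Theorem~\ref{thm:main}(iii) is asymptotically sharp as $\mu\to\infty$.

\begin{lemma}\label{lem:undamped}
If $\mu\ge3$ and $\tau>1+1/(\mu-2)$, there is a problem with $\nu_\Omega=\mu$ and $\|E_1\|_A>1$.
\end{lemma}

\begin{proof}
Take $\mu$ aggregates $\omega_k=\{u_k,w_k\}$, the rows $a_k=u_k$ and $z_k=\epsilon^{-1}(u_k-w_k)$, and one further row $b=\beta\sum_ku_k$, where $\beta^2=\tau-1$. As before, $\Omega_i$ omits only the $w_k$ with $k\ne i$. The local forms are $u_i^2+z_i^2$ and $\tau u_i^2+z_i^2$, so all modes are discarded and $\mathcal E=\mathbb R^n$.

The range of $Q_i$ is given by $y_{z_i}=0$ and $y_{a_k}+\beta y_b+\epsilon^{-1}y_{z_k}=0$ for all $k$. Its shortest element with $y_{a_i}=\beta$ is $\beta\bm a_i-\bm b+O(\epsilon)$. Hence $Q_i\bm a_i\to\beta(\beta\bm a_i-\bm b)/\tau$ as $\epsilon\to0$. Apply \eqref{eq:energy-id} with $\bm\sigma_i=\bm a_i$ and $\bm e=A^{-1}G^\top\bm\sigma$. This gives
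\[
 \|\bm e\|_A^2-\|T_1^*\bm e\|_A^2\to\mu-\frac{\beta^2(\mu\beta^2+\mu^2)}{\tau^2}
 =\frac\mu\tau\big(1-(\mu-1)\delta\big)<0 .\qedhere
\]
\end{proof}

\subsection{The five-point Laplacian}

The transition from convergence to divergence also occurs for the standard model problem. Consider the five-point Dirichlet Laplacian on $\{1-N,\dots,N\}\times\{1,\dots,N\}$. Let $G$ have one difference row for each grid edge, including the edges to the boundary. Take the two aggregates $\{x\le0\}$ and $\{x\ge1\}$, where $x$ is the first coordinate.

\begin{theorem}\label{thm:poisson}
For this problem and every fixed $\tau\ge5/4$,
\[
 \lim_{N\to\infty}\|E_1\|_A=\delta^4(1+\delta+\delta^2).
\]
The limit exceeds one exactly when $\tau>5.002\ldots$.
\end{theorem}

\begin{proof}
The overlaps are $\{x\le1\}$ and $\{x\ge0\}$. The matrix $\widetilde S_i$ is obtained from $A_i$ by omitting the edges between the aggregates. A sine transform in the second coordinate therefore decouples all operators. It reduces $A$ to the matrices $\operatorname{tridiag}(-1,2\cosh\kappa,-1)$, where $2\cosh\kappa=4-2\cos(j\pi/(N+1))$ and $1\le j\le N$. Fix one frequency, and put $\phi_k:=\sinh k\kappa$, $q:=e^{-\kappa}$, and $q_N:=\phi_N/\phi_{N+1}$.

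On each aggregate, $A_i-\widetilde S_i$ has rank one. The only eigenvalue other than one is $1/(1-q_N)$. On the left aggregate its eigenvector is $x\mapsto\phi_{N+x}$. One RAS step gives
\[
 (T_1\bm e)(x)=e(2)\,\phi_{N+x}/\phi_{N+2}\qquad(x\le0),
\]
and the mirrored formula for $x\ge1$. If $q_N>\delta$, the two eigenvectors are retained, and $(I-\Pi_A)T_1=0$ at this frequency. If $q_N\le\delta$, nothing is retained, and the frequency contributes $\|T_1\|_A^2$ to the maximum in \eqref{eq:norm}.

The reflection $x\mapsto1-x$ commutes with $A$ and $T_1$. To compute $\|T_1\|_A$, we may thus assume that $e(1-x)=\pm e(x)$ and $e(2)=1$. The least energy is attained when $A\bm e$ vanishes away from $x=-1$ and $x=2$. This gives
\[
 \|T_1\bm e\|_A^2=2\Big(\frac{\phi_N}{\phi_{N+2}}\Big)^2\Big(\frac1{q_N}\mp1\Big),\qquad
 \min\|\bm e\|_A^2=2\Big(\frac{\phi_N}{\phi_{N-1}}-\frac1{2\cosh\kappa\mp1}\Big).
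\]
Since $0\le q-\phi_k/\phi_{k+1}\le1/(k+1)$, the quotient tends to $q^4(1\mp q+q^2)$, uniformly over frequencies with $q$ bounded away from one. The larger value, $q^4(1+q+q^2)$, increases with $q$. Finally, the values of $q$ become dense in $[3-2\sqrt2,1]$, and $\delta$ is an interior point of that interval. The maximum over $q_N\le\delta$ therefore tends to the stated limit.
\end{proof}

At $\tau=2$ the limiting two-level constant $1/(1-\|E_1\|_A)$ is $64/57\approx1.12$. At $\tau=10$ the cycle diverges. This is the pattern reported in \cite{KSA}, although the discretizations and aggregates there are different.

\section{The multilevel case}\label{sec:ml}

The hierarchy is obtained by repeating the construction with $G_{\ell+1}:=G_\ell P_\ell$, after deleting zero rows. On the coarsest level the solve is exact, so $E^{(L)}=0$. For a smoothing propagator $T$ and a cycle index $\gamma\ge1$, the error propagator on level $\ell$ is
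\[
 E^{(\ell)}=T^*\Big(I-\Pi_A+P\big(E^{(\ell+1)}\big)^\gamma A_c^{-1}P^\top A\Big)T,\qquad A_c:=P^\top AP .
\]
Here and below, $A$, $P$, and $T$ belong to level $\ell$. By induction, $E^{(\ell)}$ is $A$-self-adjoint and positive semidefinite, and
\begin{equation}\label{eq:ml}
 (E^{(\ell)}\bm e,\bm e)_A=\|(I-\Pi_A)T\bm e\|_A^2+\big((E^{(\ell+1)})^\gamma\bm v,\bm v\big)_{A_c},
 \qquad P\bm v=\Pi_AT\bm e .
\end{equation}
Theorem~\ref{thm:main} controls the first term. It says nothing about the coarse component $\Pi_AT\bm e$ in the second.

\subsection{Three levels have no safe cutoff above one}

\begin{theorem}\label{thm:three}
Fix $\tau>1$, a cycle index $\gamma\ge1$, and nonzero damping factors $\zeta_0,\zeta_1$. There are three-level hierarchies with $n=6$, cutoff $\tau$ and $\nu_\Omega\le5$ on both smoothing levels, for which the RAS cycle has arbitrarily large spectral radius.
\end{theorem}

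\begin{proof}
Choose $\alpha,\beta>0$ with $1+\alpha^{-2}=2\tau$ and $2\tau\beta^2=\tau-1$. For small $\epsilon>0$, take the rows
\begin{gather*}
 r_1=x_1-x_2,\qquad r_2=\epsilon x_2,\qquad r_3=x_2-x_3+x_4,\\
 r_4=x_4+\beta x_5,\qquad r_5=x_5-x_6,\qquad r_6=\alpha x_6 .
\end{gather*}
They are linearly independent. Let $\bm x_k$ denote the unit vector of DOF $k$. In every local problem below, the interface values can annihilate all rows shared between aggregates.

On level $0$, use the aggregates $\{1,2\},\{3\},\{4\},\{5\},\{6\}$. The first has eigenvalues $1$ and $1+\epsilon^{-2}$, with eigenvectors $\bm x_1$ and $\bm x_1+\bm x_2$. The others have eigenvalues $\infty,\infty,\infty$, and $2\tau$. Hence level $1$ is the space $\{x_1=x_2\}$, with coordinates $x_2,\dots,x_6$ and rows $r_2,\dots,r_6$.

On level $1$, use the aggregates $\{2,3,4\}$ and $\{5,6\}$. The first has eigenvalues $1,1,\infty$. The second has eigenvalues $1$ and $1+\beta^2(1+\alpha^{-2})=\tau$. Thus level $2$ is spanned by $\bm x_3+\bm x_4$, and a correction from level $2$ changes only the row $r_4$.

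Take $\bm e=\bm x_1+\bm x_2+\bm x_3$, so that $A\bm e=\epsilon^2\bm x_2$ and $\|\bm e\|_A=\epsilon$. On level $0$, the local solve on $\{1,2,3,4\}$ returns $\bm e$. The solves on $\{2,3,4\}$ and $\{2,3,4,5\}$ return $\epsilon^2(\bm x_2+\bm x_3)/(1+\epsilon^2)$, and the last two return zero. Therefore
\[
 \bm v:=T_{\zeta_0}\bm e=(1-\zeta_0)\bm e+h\bm x_3,\qquad h:=\zeta_0/(1+\epsilon^2).
\]
This vector lies in the level-$1$ space, and $\|\bm v\|_A^2\to\zeta_0^2$ as $\epsilon\to0$.

Now apply level-$1$ RAS to $\bm v$. The second overlap is $\{4,5,6\}$. In the row coordinates $(r_3,r_4,r_5,r_6)$, its columns span the orthogonal complement of $\bm y=(1,-1,\beta,\beta/\alpha)$, and $\|\bm y\|^2=\tau+1$. In these coordinates $G\bm v=(-h,0,0,0)$. The local solution therefore has $(r_5,r_6)=h(\beta,\beta/\alpha)/(\tau+1)$. These two rows involve only the aggregate $\{5,6\}$, and they survive the correction from level $2$. Hence
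\[
 (E^{(1)}\bm v,\bm v)_{A}\ge\zeta_1^2h^2\,\frac{\tau-1}{(\tau+1)^2}.
\]
By \eqref{eq:ml} and Jensen's inequality,
\[
 (E^{(0)}\bm e,\bm e)_A\ge(E^{(1)}\bm v,\bm v)_A^\gamma\,\|\bm v\|_A^{2-2\gamma}.
\]
The right-hand side stays bounded away from zero as $\epsilon\to0$, whereas $\|\bm e\|_A^2=\epsilon^2$.
\end{proof}

\subsection{A filtered RAS smoother}

The instability arises because RAS can create a large error in the coarse space. That part of the update can be removed locally. Let $\Pi_i$ be the $A_i$-orthogonal projector onto the retained eigenvectors on $\omega_i$, and let $\Pi_{\rm J}:=\sum_iR_{\omega_i}^\top\Pi_iR_{\omega_i}$. This is the block-Jacobi projector onto $\range(P)$ used in \cite{KSA}. Define the \emph{filtered RAS} propagator
\[
 \widehat T_\zeta:=I-\zeta(I-\Pi_{\rm J})M^{-1}A ,
\]
and use its $A$-adjoint for postsmoothing. The filter acts within each aggregate and uses only eigenvectors already computed in the setup. Since
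\begin{equation}\label{eq:same}
 (I-\Pi_A)\widehat T_\zeta=(I-\Pi_A)T_\zeta,
\end{equation}
the two-level method does not change. Confining updates to a complement of the coarse space is a form of F-relaxation; see \cite{FV}. The induction over levels below is the classical one for W-cycles \cite{Hack}.

\begin{theorem}[Multilevel convergence]\label{thm:ml}
Suppose that every smoothing level has cutoff $\tau$, satisfies $\nu_\Omega\le\mu$, and uses filtered RAS. The following bounds hold for any number of levels.
\begin{enumerate}
\item[(i)] Let $\tau<\tau_*$ and $\zeta=c/8$. If $\gamma$ is so large that $(1+2\sqrt{\mu\tau})^2(1-c^2/16)^\gamma\le c^2/16$, then $\|E^{(0)}\|_A\le1-c^2/16$.
\item[(ii)] If $\varrho:=\mu(1-1/\tau)\le1/7$, the undamped W-cycle ($\zeta=1$, $\gamma=2$) satisfies $\|E^{(0)}\|_A\le2\varrho$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\rho_\ell$ for the energy norm of $E^{(\ell)}$. By \eqref{eq:norm}, \eqref{eq:ml}, and \eqref{eq:same},
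\begin{equation}\label{eq:rec}
 \rho_\ell\le\|E_\zeta\|_A+\|\Pi_A\widehat T_\zeta\|_A^2\,\rho_{\ell+1}^\gamma,\qquad\rho_L=0 .
\end{equation}

We first estimate the angle between $\range(I-\Pi_{\rm J})$ and $\range(P)$. Let $\bm d\in\range(I-\Pi_{\rm J})$ be nonzero, and set $\bm f:=\sum_iR_{\omega_i}^\top A_iR_{\omega_i}\bm d$. Then $P^\top\bm f=0$ and $\bm d=\sum_i\bm d_i$ in the notation of Lemma~\ref{lem:flux}. Scale $\bm d$ as in \eqref{eq:st}. The flux $\bm\sigma$ is orthogonal to $\range(GP)$, so \eqref{eq:orth} gives
\begin{equation}\label{eq:angle}
 \sqrt s\,\|(I-\Pi_A)\bm d\|_A\ge(\bm\sigma,G\bm d)=1 .
\end{equation}

For (i), the rowwise Cauchy--Schwarz inequality gives $\|\bm d\|_A^2\le\mu$. Together with $s\le\tau$, this yields the scale-invariant bound $\|\bm d\|_A\le\sqrt{\mu\tau}\,\|(I-\Pi_A)\bm d\|_A$. Apply it to $\bm d=\bm e-\widehat T_\zeta\bm e$. By \eqref{eq:same} and Theorem~\ref{thm:main}(ii), $\|(I-\Pi_A)\bm d\|_A\le2\|\bm e\|_A$. Hence $\|\widehat T_\zeta\|_A\le1+2\sqrt{\mu\tau}$, and (i) follows from \eqref{eq:rec} by induction.

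For (ii), we have $\tau<2$. Lemmas~\ref{lem:assembly} and \ref{lem:scalar} give $\|\bm\sigma-G\bm d\|^2\le\mu\sum_i\|\bm\eta_i\|^2\le\varrho s$. Therefore
\[
 2(\bm\sigma,G\bm d)\ge(1-\varrho)s+\|\bm d\|_A^2\ge2\sqrt{(1-\varrho)s}\,\|\bm d\|_A .
\]
By \eqref{eq:angle}, $\|(I-\Pi_A)\bm d\|_A^2\ge(1-\varrho)\|\bm d\|_A^2$. Equivalently, $\|\Pi_A\bm d\|_A\le k\|(I-\Pi_A)\bm d\|_A$, where $k:=\sqrt{\varrho/(1-\varrho)}$. Taking $\bm d=\bm e-\widehat T_1\bm e$ and using Theorem~\ref{thm:main}(iii), we obtain
\[
 \|\Pi_A\widehat T_1\bm e\|_A
 \le\|\Pi_A\bm e\|_A+k\|(I-\Pi_A)\bm e\|_A+k\sqrt\varrho\,\|\bm e\|_A
 \le\frac{1+\varrho}{\sqrt{1-\varrho}}\,\|\bm e\|_A .
\]
For $\varrho\le1/7$, the recursion \eqref{eq:rec} thus gives $\rho_\ell\le\varrho+\frac{32}{21}\rho_{\ell+1}^2$. Since $\frac{128}{21}\varrho<1$, the bound $\rho_{\ell+1}\le2\varrho$ implies $\rho_\ell\le2\varrho$.
\end{proof}

By \eqref{eq:same} and Theorem~\ref{thm:sharp}, the number $\tau_*$ in part (i) cannot be increased.

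\section{Comparison with existing convergence theory}\label{sec:compare}

\paragraph{Approximation-property theory.}
The bound in \cite{KSA} holds for every cutoff, but it assumes $\|I-M^{-1}A\|_A<1$. It also involves a norm-comparison constant that is not estimated there for RAS. Theorem~\ref{thm:main} has no hypothesis on the smoother's norm, and all its constants are explicit. Theorem~\ref{thm:sharp} shows that its restriction on the cutoff is necessary. Thus RAS differs in kind from damped block Jacobi and additive Schwarz, for which the two-level constant is at most $\mu\tau$ at every cutoff \cite[Sec.~4]{KSA}.

\paragraph{Coarse spaces designed for RAS.}
The closest earlier results are those of Nataf and Parolin \cite{NP} and of Strehlow, Ma, and Scheichl \cite{SMS}. They build the coarse space from the local RAS error, or from locally harmonic functions. For SPD problems they obtain bounds of the form
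\[
 \|(I-\Pi_A)T_1\|_A^2\le k_0k_1\tau',
\]
where $k_0,k_1$ are overlap constants and $\tau'$ is the threshold in their eigenproblem. Convergence follows when $\tau'<1/(k_0k_1)$, and coercivity is then a consequence of contraction.

Those results concern different coarse spaces, and a bound of that form would be vacuous for \eqref{eq:gep}, whose eigenvalues are at least one. Theorem~\ref{thm:main}(iii) is the analogue for the unmodified LS-AMG-DD coarse space, with $1-1/\tau$ as the small parameter. Parts (i) and (ii) extend into a range where the undamped cycle can diverge, by Lemma~\ref{lem:undamped}. We are not aware of an earlier exact threshold for two-level RAS with a spectral coarse space.

\paragraph{Size of the threshold.}
For $\mu=2,3,4,6,8$, the critical cutoff is $5$, $3$, $7/3$, $9/5$, and $11/7$, respectively. The two-dimensional tests of \cite{KSA} have $\nu_\Omega\in\{3,4\}$. Their cutoff $\tau=2$ is therefore covered by Theorem~\ref{thm:main}(i)--(ii) and Corollary~\ref{cor:gmres}, although not by the undamped bound. The cutoffs $5$ and $10$ are supercritical in all of their tests. The threshold describes the worst case, and a particular problem can converge well beyond it.

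\section{Conclusion}\label{sec:conclusion}

Over Gram matrices with row-touching constant at most $\mu\ge2$, and over all choices of aggregates, damped two-level LS-AMG-DD with RAS has critical cutoff $1+4/(\mu-1)$. Below this value the method converges uniformly, whether or not the smoother contracts. Above it the one-sided preconditioner can be singular. The guarantee does not pass to three levels for standard RAS. It does pass to the filtered smoother, if the same bound $\mu$ holds on every level and the cycle index is large enough.

For the undamped two-level cycle we have only bracketed the worst-case threshold. Our multilevel bounds concern convergence and make no claim about cost. It remains open whether the critical cutoff is larger for $\mathsf M$-matrices, or for aggregates produced by a particular algorithm.

\end{document}
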